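# Slicing Recovers the Figalli–Gigli Distance: a Hamilton–Jacobi approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced distances compare persistence diagrams by mapping their points to the real line in many ways and sorting the images. They yield positive definite kernels, but the known ones control the Figalli–Gigli distance $\mathrm{FG}_p$ only topologically, or with constants that grow with the number of points. Janthial and Lacombe (2026) proposed to study variants that maximize over slices, and to go beyond the half-plane.

We determine how much slicing can recover, on every domain and for every $1<p<\infty$. On the whole space of persistence measures, the supremum of the stable sliced distances lies between $\mathrm{FG}_p/2$ and $\mathrm{FG}_p$, and it gives every curve exactly its $\mathrm{FG}_p$-length. The same holds for the $p$-Wasserstein distance on any complete separable metric space, which extends Kantorovich–Rubinstein duality to $p>1$. With $M$ optimally chosen slices and $N\ge M$ points, the worst-case loss is of order exactly $(N/M)^{(p-1)/p^2}$. The slices are the arrival times of the fronts of a Hamilton–Jacobi equation.

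## 1 Introduction

Persistence diagrams (PDs) summarize the topology of data by a multiset of points in a half-plane. Their natural distance is a transport distance in which the boundary can absorb and supply mass (Figalli and Gigli, 2010; Divol and Lacombe, 2021). This distance is not Hilbertian, so kernel methods need a substitute for it. A successful approach is *slicing*: one sends the points to a line, where transport reduces to sorting, and adds up the costs over many such maps.

Carrière et al. (2017) used linear projections, and compared their distance to $\mathrm{FG}_1$ with a distortion quadratic in the number of points. Our starting point is the Sliced Figalli–Gigli distance of Janthial and Lacombe (2026). Their slices collapse the diagonal to a point and are themselves compared with $\mathrm{FG}_p$. This makes the construction meaningful for all exponents, for infinite diagrams and for persistence measures. They prove that it induces the right topology on diagrams, but that it is not bi-Lipschitz equivalent to $\mathrm{FG}_p$. They leave open the study of maxima over slices and of general domains.

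These questions lead to a more basic one. *Is the loss of information caused by the choice of the slices, or by the reduction to dimension one?* For $p=1$, Kantorovich–Rubinstein duality shows that one well-chosen Lipschitz function loses nothing. For $p>1$, including the exponent $p=2$ of Gaussian kernels, we know of no earlier answer.

**Contributions.** We call *slicing* a family of real functions $(\varphi_t)$ that vanish on the boundary and satisfy $\int|\varphi_t(x)-\varphi_t(y)|^p\,d\lambda(t)\le d(x,y)^p$. Each slicing defines a stable sliced distance, and a kernel if $p\le2$. Let $\mathrm{MSFG}_p$ be the supremum of these distances.

- We prove that $\mathrm{MSFG}_p\le\mathrm{FG}_p\le2\,\mathrm{MSFG}_p$, whatever the domain, the dimension and the number of points. Moreover, the two distances give the same length to every curve. On a Euclidean domain, $\mathrm{FG}_p$ is therefore *exactly* the length distance induced by $\mathrm{MSFG}_p$ (Theorem 1). The two distances themselves can differ (Proposition 3).
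- We find the loss incurred with $M$ slices on $N$ points, up to universal constants (Theorem 3). For $p=2$ it is $(N/M)^{1/4}$. Thus the maximum over a single slice fails for every $p>1$, and a bounded loss requires a number of slices proportional to $N$.
- We deduce the same results for Wasserstein distances, and a margin guarantee for a single sliced kernel. The construction also gives a marriage theorem for capacities, with an optimal constant (Theorem 2).

Our slicings depend on the measures, or on the classes of measures, being compared. They are built from dual potentials, so we do not claim a faster way to compute $\mathrm{FG}_p$.

**Outline.** Section 2 gives the background and reviews related works. Section 3 defines $\mathrm{MSFG}_p$, proves the main theorem and derives its consequences. Section 4 studies the number of slices and the tightness of the bounds.

## 2 Background

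Throughout, $1<p<\infty$ and $q=p/(p-1)$. We set
$$\kappa:=p^{1/p}q^{1/q},\qquad\text{so that}\qquad \kappa^p=p\,q^{p-1}=(p-1)q^p=\frac{q^p}{q-1}.$$
Since $\log\kappa$ is the entropy of $(1/p,1/q)$, we have $\kappa\le2$.

### 2.1 Distances between persistence measures

Let $(X,d)$ be a metric space whose closed balls are compact. Let $\partial\Omega\subset X$ be closed and nonempty, and let $\Omega=X\setminus\partial\Omega$. We speak of a *Euclidean domain* when $\Omega$ is a proper open subset of a Euclidean space and $X=\overline\Omega$.

The space $\mathcal M^p(\Omega)$ of *persistence measures* consists of the Borel measures $\mu$ on $\Omega$ such that $\int d(x,\partial\Omega)^p\,d\mu<\infty$. PDs are the sums of Dirac masses on the half-plane $\{(x_1,x_2):x_1<x_2\}$. Let $\mathrm{Adm}(\mu,\nu)$ be the set of measures on $X\times X$ whose marginals, restricted to $\Omega$, are $\mu$ and $\nu$. Then
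$$\mathrm{FG}_p^p(\mu,\nu):=\inf_{\gamma\in\mathrm{Adm}(\mu,\nu)}\iint d(x,y)^p\,d\gamma(x,y).$$

This is a distance on $\mathcal M^p(\Omega)$. It is geodesic for Euclidean domains, and on PDs it is the usual partial matching distance (Figalli and Gigli, 2010; Divol and Lacombe, 2021; Che, 2024). Finitely supported measures are dense: send the mass outside a large compact subset of $\Omega$ to the boundary, and move the remaining finite mass to a fine net.

For finitely supported $\mu,\nu$, the quantity $\mathrm{FG}_p^p(\mu,\nu)$ is the value of a finite linear program. Put $P=\operatorname{spt}\mu\cup\partial\Omega$ and $Q=\operatorname{spt}\nu\cup\partial\Omega$. Linear programming duality provides *potentials* $f:P\to\mathbb R$ and $g:Q\to\mathbb R$, both zero on $\partial\Omega$, such that
$$g(y)-f(x)\le d(x,y)^p\ \text{ on }P\times Q,\qquad \mathrm{FG}_p^p(\mu,\nu)=\int g\,d\nu-\int f\,d\mu.\tag{1}$$

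### 2.2 The one-dimensional problem and kernels

On $\mathbb R$, we take $\{0\}$ as the boundary and discard any mass located there. The problem splits into two half-lines, because $|r|^p+|s|^p\le|r-s|^p$ when $rs<0$. On a half-line, Janthial and Lacombe (2026) show that $\mathrm{FG}_p(\mu,\nu)$ is the $L^p(0,\infty)$ distance between the decreasing rearrangements of $\mu$ and $\nu$. Here the rearrangement of $\mu$ is $u\mapsto\sup\{r>0:\mu([r,\infty))\ge u\}$, with $\sup\emptyset=0$.

For $p\le2$, the $p$-th power of an $L^p$ distance $\rho$ is conditionally negative definite, so $\exp(-\rho^p/\sigma^2)$ is a positive definite kernel (Berg et al., 1984).

We will bound one-dimensional costs from below by weak duality. Let $\varphi:X\to\mathbb R$ vanish on $\partial\Omega$. Suppose that $A(0)=B(0)=0$ and that $B(s)-A(r)\le|s-r|^p$ on the range of $\varphi$. Integrating against a plan gives, for finitely supported $\mu,\nu$,
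$$\int B\circ\varphi\,d\nu-\int A\circ\varphi\,d\mu\le\mathrm{FG}_p^p(\varphi\#\mu,\varphi\#\nu).\tag{2}$$

### 2.3 Related works

**Linear slices.** The Sliced Wasserstein distance is due to Rabin et al. (2011), and its max-sliced variant to Deshpande et al. (2019). In dimension at least two, neither is bi-Lipschitz equivalent to the Wasserstein distance $\mathrm W_p$ (see Kitagawa and Takatsu, 2023). On a ball they satisfy Hölder comparisons, whose optimal exponents were found by Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026). For PDs, the bounds of Carrière et al. (2017) were extended to all $p$ by Uribe Castañeda and Petrache (2026), again under a bound on the cardinality.

**Optimized slices.** Kolouri et al. (2019) introduced nonlinear slices, and Nguyen et al. (2021) optimized the distribution of the directions. Three recent works are closest to ours.

- The preprint OSW (2026) optimizes over slicing measures and recovers $\mathrm W_2$ between Gaussians.
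- Diaz Martin et al. (2026) identify Kantorovich–Rubinstein potentials as optimal nonlinear slices.
- Lopes dos Santos et al. (2026) define the *observable Wasserstein distance* on a metric space by maximizing over one 1-Lipschitz function, and show that it separates measures. Theorem 3 gives its worst-case distortion.

**Techniques.** Bounding $\mathrm W_p$ along a curve by means of the Hopf–Lax formula is an idea of Kuwada (2010); see also Ambrosio et al. (2014). Cutting a function along its level sets and summing the energies of the layers goes back to Maz'ya, whose capacitary inequality also has the constant $\kappa^p$ (Maz'ya, 2011, Ch. 2). We combine these ideas by using the Hopf–Lax fronts as slices.

## 3 The Max-Sliced Figalli–Gigli distance

### 3.1 Motivation & Definition

Consider a distance obtained by pushing measures forward by maps $\varphi_t:X\to[0,\infty)$ and integrating the one-dimensional costs. If it is bounded by $\mathrm{FG}_p$, then testing it on two Dirac masses gives inequality (3) below. We take this necessary condition as our definition.

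**Definition 1.** A *slicing* $\Phi$ consists of a $\sigma$-finite measure space $(T,\lambda)$ and a jointly measurable family of functions $\varphi_t:X\to\mathbb R$, each vanishing on $\partial\Omega$, such that
$$\int_T|\varphi_t(x)-\varphi_t(y)|^p\,d\lambda(t)\le d(x,y)^p\qquad\text{for all }x,y\in X.\tag{3}$$
For $\mu,\nu\in\mathcal M^p(\Omega)$, we set
$$\mathrm{SFG}_\Phi^p(\mu,\nu):=\int_T\mathrm{FG}_p^p(\varphi_t\#\mu,\varphi_t\#\nu)\,d\lambda(t),\qquad \mathrm{MSFG}_p:=\sup_\Phi\mathrm{SFG}_\Phi .$$
We write $\mathrm{MSFG}_{p,M}$ for the supremum restricted to $T=\{1,\dots,M\}$ with the counting measure.

Unlike Janthial and Lacombe, we do not reweight the measures before projecting them. As a result, stability holds for every $p$.

**Proposition 1.** *Each $\mathrm{SFG}_\Phi$ is a pseudo-distance bounded by $\mathrm{FG}_p$, and hence so is $\mathrm{MSFG}_p$. If $p\le2$, then $\exp(-\mathrm{SFG}_\Phi^p/\sigma^2)$ is a positive definite kernel on $\mathcal M^p(\Omega)$.*

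*Proof.* Taking $y\in\partial\Omega$ in (3) shows that $\varphi_t\#\mu$ has a finite $p$-th moment for almost every $t$. By Section 2.2, $\mathrm{SFG}_\Phi$ is an $L^p$ distance between rearrangements, which are jointly measurable in $(t,u)$. This gives the triangle inequality and the statement on kernels.

If $\gamma\in\mathrm{Adm}(\mu,\nu)$, then $(\varphi_t,\varphi_t)\#\gamma$ is admissible for the projected measures. Integrating its cost in $t$ and using (3) gives $\mathrm{SFG}_\Phi^p(\mu,\nu)\le\iint d^p\,d\gamma$. ∎

### 3.2 Equivalence of distances and equality of lengths

**Theorem 1.**

1. *For all $\mu,\nu\in\mathcal M^p(\Omega)$,*
$$\mathrm{MSFG}_p(\mu,\nu)\le\mathrm{FG}_p(\mu,\nu)\le\kappa\,\mathrm{MSFG}_p(\mu,\nu)\le2\,\mathrm{MSFG}_p(\mu,\nu).$$
2. *Every continuous curve in $\mathcal M^p(\Omega)$ has the same length for $\mathrm{MSFG}_p$ as for $\mathrm{FG}_p$. In particular, on a Euclidean domain, $\mathrm{FG}_p(\mu,\nu)$ is the least $\mathrm{MSFG}_p$-length of a curve from $\mu$ to $\nu$.*

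We first build the slices. We then prove one inequality from which both statements follow.

#### 3.2.1 Slicing along fronts

Let $\mu,\nu$ be finitely supported, with potentials $f,g$ as in (1). For $t\in\mathbb R$ and $z\in X$, define
$$\tau_t(z):=\min\Big\{1,\ \inf_{x\in P,\ f(x)<t}\frac{d(x,z)^q}{(t-f(x))^{q-1}}\Big\},\tag{4}$$
with $\inf\emptyset=+\infty$.

To interpret this formula, consider the Hopf–Lax evolution $u_s(z)=\inf_{x\in P}\{f(x)+d(x,z)^p/s^{p-1}\}$. The region $\{u_s<t\}$ grows with $s$, and $\tau_t(z)$ is the time at which it reaches $z$, capped at $1$.

We write $[s]_a^b:=\max(a,\min(b,s))$.

**Lemma 1.**

(a) *If $x\in P$ and $t>f(x)$, then $\tau_t(x)=0$. If $y\in Q$ and $t\le g(y)$, then $\tau_t(y)=1$. In particular, $\tau_t$ is equal on $\partial\Omega$ to the constant $\chi_t:=\mathbf 1_{t\le0}$.*

(b) *For all $0\le a<b\le1$ and all $z,z'\in X$,*
$$\int_{\mathbb R}\big|[\tau_t(z)]_a^b-[\tau_t(z')]_a^b\big|^p\,dt\le\kappa^p\,(b-a)\,d(z,z')^p.$$

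*Proof.* (a) The first claim follows by using $x$ itself in the infimum. For the second, let $x\in P$ satisfy $f(x)<t\le g(y)$. By (1), $t-f(x)\le d(x,y)^p$, and so $(t-f(x))^{q-1}\le d(x,y)^q$.

(b) Let $x_1,\dots,x_N$ be the atoms of $\mu$. Put $f_i=f(x_i)$ and $r_i=d(x_i,\cdot)$. Put also $f_0=0$ and $r_0=d(\cdot,\partial\Omega)$. The infimum in (4) is then a minimum over the indices $i$ with $f_i<t$.

For $\theta\in[0,1]$, let $\rho_i(\theta)=(1-\theta)r_i(z)+\theta r_i(z')$. This function is nonnegative, and $|\rho_i'|\le D:=d(z,z')$. Define
$$F_i(\theta,t)=\frac{\rho_i(\theta)^q}{(t-f_i)^{q-1}}\quad(t>f_i),\qquad F(\theta,t)=\Big[\min_{i:\,f_i<t}F_i(\theta,t)\Big]_a^b .$$
Then $F(0,t)=[\tau_t(z)]_a^b$ and $F(1,t)=[\tau_t(z')]_a^b$.

Each $F_i$ is $C^1$. Since $(q-1)p=q$, we have
$$|\partial_\theta F_i|^p\le q^pD^p\Big(\frac{\rho_i}{t-f_i}\Big)^q,\qquad-\partial_tF_i=(q-1)\Big(\frac{\rho_i}{t-f_i}\Big)^q.$$
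Hence each $F_i$ satisfies the differential inequality
$$|\partial_\theta F_i|^p\le\kappa^pD^p\,(-\partial_tF_i).\tag{5}$$
The constant functions $a$ and $b$ satisfy it too.

Away from the finitely many lines $t=f_i$, the function $F$ is locally obtained from these $C^1$ functions by finitely many minima and maxima. It is therefore locally Lipschitz there, and at almost every point its gradient is the gradient of one of them. Thus $F$ satisfies (5) almost everywhere.

For each $t$, the function $F(\cdot,t)$ is Lipschitz. For each $\theta$, the function $F(\theta,\cdot)$ is nonincreasing with values in $[a,b]$, so $\int(-\partial_tF)\,dt\le b-a$. Jensen's inequality and Tonelli's theorem now give
$$\int_{\mathbb R}|F(1,t)-F(0,t)|^p\,dt\le\int_0^1\!\!\int_{\mathbb R}|\partial_\theta F|^p\,dt\,d\theta\le\kappa^pD^p(b-a).\qquad∎$$

#### 3.2.2 An inequality along chains

**Proposition 2.** *For all $\mu_0,\dots,\mu_n\in\mathcal M^p(\Omega)$ and every real $m>0$,*
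$$\mathrm{FG}_p^p(\mu_0,\mu_n)\le\Big(1+\frac1m\Big)(n+m)^{p-1}\sum_{k=1}^n\mathrm{MSFG}_p^p(\mu_{k-1},\mu_k).\tag{6}$$

*Proof.* By Proposition 1, both sides are continuous for $\mathrm{FG}_p$. We may therefore assume that all the $\mu_k$ are finitely supported. Let $f,g$ and $\tau_t$ be associated with the pair $(\mu_0,\mu_n)$.

Put $\eta=1/(n+m)$ and $h=m\eta$, so that $n\eta+h=1$. For $0\le k\le n$, define
$$\alpha_k(s)=\Big[\frac{s-k\eta}{h}\Big]_0^1,\qquad J_k=\int_{\mathbb R}\int_\Omega\big(\alpha_k(\tau_t(z))-\chi_t\big)\,d\mu_k(z)\,dt .$$
Each ramp $\alpha_k$ satisfies $\alpha_k(0)=0$ and $\alpha_k(1)=1$.

The $J_k$ are finite, because their integrands are bounded and vanish for large $|t|$. Indeed, for $t\le\min f$ we have $\tau_t\equiv1=\chi_t$. For large $t$, we have $\tau_t=0$ on the atoms of $\mu_0$, and $\tau_t\le d(\cdot,\partial\Omega)^q\,t^{1-q}\le\eta$ on the atoms of the other measures.

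**First step: the endpoints.** By Lemma 1(a), $\alpha_0(\tau_t(x))\le\mathbf 1_{t\le f(x)}$ on $P$, and $\alpha_n(\tau_t(y))\ge\mathbf 1_{t\le g(y)}$ on $Q$. Moreover $\int(\mathbf 1_{t\le c}-\chi_t)\,dt=c$ for every real $c$. Hence $J_0\le\int f\,d\mu_0$ and $J_n\ge\int g\,d\mu_n$, so
$$\mathrm{FG}_p^p(\mu_0,\mu_n)\le J_n-J_0.\tag{7}$$

**Second step: the increments.** Fix $1\le k\le n$. The convex function $v\mapsto|v|^p/(\kappa^p\eta^{p-1})$ has tangent line $v\mapsto v-\eta$ at $v=q\eta$. Since $\alpha_k(s)=\alpha_{k-1}(s-\eta)$, it follows that for all real $r,s$,
$$\alpha_k(s)-\alpha_{k-1}(r)\le\frac{(s-r-\eta)_+}{h}\le\frac{|s-r|^p}{\kappa^p\eta^{p-1}h}.\tag{8}$$

Let $a=(k-1)\eta$ and $b=k\eta+h$, and define
$$c_t=[\chi_t]_a^b,\qquad\psi_t=[\tau_t]_a^b-c_t .$$
By Lemma 1, the functions $\kappa^{-1}(\eta+h)^{-1/p}\psi_t$ form a slicing for the Lebesgue measure on $\mathbb R$.

Both $\alpha_{k-1}$ and $\alpha_k$ equal $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Therefore the functions
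$$A(r)=\alpha_{k-1}(r+c_t)-\chi_t,\qquad B(s)=\alpha_k(s+c_t)-\chi_t$$
vanish at $0$, and they satisfy $A\circ\psi_t=\alpha_{k-1}\circ\tau_t-\chi_t$ and $B\circ\psi_t=\alpha_k\circ\tau_t-\chi_t$.

By (8), we can apply (2) to $A$ and $B$ multiplied by $\kappa^p\eta^{p-1}h$. Integrating in $t$, we get
$$J_k-J_{k-1}\le\frac1{\kappa^p\eta^{p-1}h}\int_{\mathbb R}\mathrm{FG}_p^p(\psi_t\#\mu_{k-1},\psi_t\#\mu_k)\,dt\le\frac{\eta+h}{\eta^{p-1}h}\,\mathrm{MSFG}_p^p(\mu_{k-1},\mu_k).$$
The last coefficient equals $(1+1/m)(n+m)^{p-1}$. Summing over $k$ and using (7) proves (6). ∎

The constant $\kappa^p$ of Lemma 1 cancels against the one in (8). This is what allows an exact statement about lengths.

*Proof of Theorem 1.* For the first statement, use Proposition 1, and apply (6) with $n=1$ and $m=q-1$. The coefficient is then $p\,q^{p-1}=\kappa^p$. In particular, the two distances have the same continuous curves.

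For the second statement, let $(\mu_s)_{s\in[0,1]}$ be a continuous curve of $\mathrm{MSFG}_p$-length $L$. Its $\mathrm{FG}_p$-length is at least $L$, so we may assume $L<\infty$. Cut the curve into $n$ arcs of $\mathrm{MSFG}_p$-length $L/n$, and apply (6) to their endpoints with $m=\sqrt n$. This gives
$$\mathrm{FG}_p(\mu_0,\mu_1)\le(1+n^{-1/2})\,L.$$
Letting $n\to\infty$ yields $\mathrm{FG}_p(\mu_0,\mu_1)\le L$. The same bound holds for every subarc. Summing over a partition shows that the $\mathrm{FG}_p$-length is at most $L$.

The last assertion follows because $\mathrm{FG}_p$ is geodesic on Euclidean domains. ∎

### 3.3 Consequences

#### 3.3.1 Wasserstein distances

Let $X$ be any complete separable metric space. For probability measures with finite $p$-th moments, let $\mathrm{MSW}_p^p(\mu,\nu)$ be the supremum of $\int\mathrm W_p^p(\varphi_t\#\mu,\varphi_t\#\nu)\,d\lambda(t)$ over all families satisfying (3).

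**Corollary 1.** *We have $\mathrm{MSW}_p\le\mathrm W_p\le\kappa\,\mathrm{MSW}_p$, and the two distances give the same length to every continuous curve.*

*Proof.* As in Proposition 1, $\mathrm{MSW}_p$ is a pseudo-distance bounded by $\mathrm W_p$. It thus suffices to prove the analogue of (6) for finitely supported measures. For such measures, the proof of Proposition 2 uses no compactness.

Fix $x_0\in X$, and add to $X$ a boundary point at distance $R+d(x,x_0)$ from each $x$. An optimal plan sends a mass $O(R^{-p})$ to this point and takes the same mass from it. Rerouting this mass directly shows that $\mathrm{FG}_p(\mu_0,\mu_n)\to\mathrm W_p(\mu_0,\mu_n)$ as $R\to\infty$.

On the line, $\mathrm{FG}_p\le\mathrm W_p$. Hence $\mathrm{MSFG}_p\le\mathrm{MSW}_p$ for every $R$, and we can pass to the limit in (6). ∎

#### 3.3.2 One kernel for two classes

A single slicing can serve many pairs at once. In the next statement, the convex hull of a class of PDs is the set of expected diagrams of the distributions on that class.

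**Corollary 2.** *Suppose that the convex hulls of $\{\mu_1,\dots,\mu_k\}$ and $\{\nu_1,\dots,\nu_l\}$ in $\mathcal M^p(\Omega)$ are at $\mathrm{FG}_p$-distance greater than $\Delta$. Then there is a slicing $\Phi$ such that $\mathrm{SFG}_\Phi(\mu_i,\nu_j)>\Delta/2$ for all $i,j$.*

*Proof.* Let $\mathcal C$ be the set of matrices $(\mathrm{SFG}_\Phi^p(\mu_i,\nu_j))_{ij}$, as $\Phi$ varies. It is bounded. It is convex, because we can take weighted disjoint unions of slicings.

Let $(\pi_{ij})$ be probability weights. Mixing plans shows that $\mathrm{SFG}_\Phi^p$ is jointly convex. By Theorem 1,
$$\sup_{c\in\mathcal C}\sum\pi_{ij}c_{ij}\ge\mathrm{MSFG}_p^p\Big(\sum\pi_{ij}\mu_i,\sum\pi_{ij}\nu_j\Big)>(\Delta/2)^p.$$
The minimax theorem gives $\sup_{c\in\mathcal C}\min_{ij}c_{ij}>(\Delta/2)^p$. ∎

For $p=2$, this gives a map of all of $\mathcal M^2(\Omega)$ into a Hilbert space, computed by sorting, which is 1-Lipschitz and keeps half of the margin. Neither the number of diagrams nor their cardinality enters the bound.

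#### 3.3.3 A marriage theorem for capacities

The fronts also give a criterion for the existence of a single plan that is good for all metrics.

Let $X$ be a finite set, let $\partial\Omega\subset X$ be nonempty, and fix weights $w_{xy}\ge0$. For a pseudo-distance $\rho$ on $X$, put $\mathcal E(\rho)=\sum w_{xy}\,\rho(x,y)^p$. We write $\mathcal E(\varphi)$ when $\rho(x,y)=|\varphi(x)-\varphi(y)|$. For $K\subset U\subset\Omega$, let
$$\operatorname{cap}(K,U)=\min\{\mathcal E(\varphi):\mathbf 1_K\le\varphi\le\mathbf 1_U\}.$$

Suppose that a plan $\gamma\in\mathrm{Adm}(\mu,\nu)$ satisfies $\iint\rho^p\,d\gamma\le\mathcal E(\rho)$ for all $\rho$. It carries a mass at least $\nu(K)-\mu(U)$ from $X\setminus U$ to $K$, and symmetrically. Hence the following Hall-type condition holds:
$$\max\{\nu(K)-\mu(U),\ \mu(K)-\nu(U)\}\le\operatorname{cap}(K,U)\qquad\text{for all }K\subset U\subset\Omega.\tag{9}$$

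**Theorem 2.** *Conversely, if (9) holds, there is $\gamma\in\mathrm{Adm}(\mu,\nu)$ such that $\iint\rho^p\,d\gamma\le\kappa^p\,\mathcal E(\rho)$ for every pseudo-distance $\rho$. The constant $\kappa^p$ is optimal.*

When $\mu=0$ and the boundary is a single point, this is Maz'ya's criterion for Hardy inequalities.

*Proof.* Fix a distance $d$ on $X$, with associated $f,g$ and $\tau_t$. By (1),
$$\mathrm{FG}_p^p(\mu,\nu)=\int_0^\infty\big(\nu(g\ge t)-\mu(f\ge t)\big)\,dt+\int_{-\infty}^0\big(\mu(f<t)-\nu(g<t)\big)\,dt.$$
For $t>0$, apply (9) to $K=\{\tau_t=1\}$ and $U=\{\tau_t>0\}$. For $t<0$, apply it to $K=\{\tau_t=0\}$ and $U=\{\tau_t<1\}$. By Lemma 1(a), each integrand is then at most $\mathcal E(\tau_t)$. By Lemma 1(b), we obtain $\mathrm{FG}_p^p(\mu,\nu)\le\kappa^p\mathcal E(d)$. This inequality extends to pseudo-distances by continuity.

By Minkowski's inequality, the matrices $\rho^p$ with $\rho\le1$ form a compact convex set. The admissible plans with no mass on $\partial\Omega\times\partial\Omega$ form a polytope. The minimax theorem therefore provides one plan that works for all $\rho$.

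For optimality, take $X=\{0,\dots,n\}$ and $\partial\Omega=\{0\}$, with $w_{k-1,k}=1$ and all other weights zero. Let $\mu=0$ and $\nu(\{k\})=k^{1-p}-(k+1)^{1-p}$. If $k=\min K$, Hölder's inequality gives $\operatorname{cap}(K,U)\ge k^{1-p}\ge\nu(K)$, so (9) holds.

For $\rho(j,k)=|j^{1/q}-k^{1/q}|$, every plan has cost asymptotic to $(p-1)\log n$, while $\mathcal E(\rho)\sim q^{-p}\log n$. The ratio tends to $\kappa^p$. ∎

## 4 Number of slices and tightness of the bounds

### 4.1 The optimal loss with $M$ slices

**Theorem 3.** *Let $1\le M\le N$.*

1. *If $\mu,\nu\in\mathcal M^p(\Omega)$ have at most $N$ atoms each, with arbitrary masses, then*
$$\mathrm{FG}_p(\mu,\nu)\le32\,(N/M)^{\frac1{pq}}\;\mathrm{MSFG}_{p,M}(\mu,\nu).$$
2. *There are distinct PDs $\mu,\nu$ with at most $N$ points each such that*
$$\mathrm{FG}_p(\mu,\nu)\ge\tfrac1{15}\,(N/M)^{\frac1{pq}}\;\mathrm{MSFG}_{p,M}(\mu,\nu).$$

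For the upper bound, we merge many levels $t$ into one slice. The next lemma selects the levels that can be merged.

**Lemma 2.** *Let $(c_k)_{k\in K}$ be a list of at most $S$ positive numbers, and let $R=\lceil S^{1/q}\rceil$. Then $K$ can be partitioned into $R$ possibly empty classes such that, for every class $J$ and every set $I\subset K$ of consecutive indices,*
$$\sum_{k\in I\cap J}c_k\le6\Big(\sum_{k\in I}c_k^p\Big)^{1/p}.$$

*Proof.* For each integer $i$, take the indices with $2^{i-1}<c_k\le2^i$ in increasing order, and assign them cyclically to the $R$ classes. If $I$ contains $n_i$ of these indices, then $I\cap J$ contains at most $n_i/R+1$ of them. Hence
$$\sum_{k\in I\cap J}c_k\le\sum_{i:\,n_i>0}\Big(\frac{n_i}R+1\Big)2^i\le\frac2R\sum_{k\in I}c_k+4\max_{k\in I}c_k .$$
Hölder's inequality concludes the proof. ∎

*Proof of Theorem 3.* **Upper bound.** Take $f,g$ and $\tau_t$ as in (1) and (4). The set $H$ of all values of $f$ and $g$ contains $0$ and has at most $2N+1$ elements. Let $I_1,\dots,I_n$, with $n\le2N$, be the open intervals between consecutive elements of $H$. Put $c_k=|I_k|^{1/p}$.

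For $J\subset\{1,\dots,n\}$, define two nondecreasing functions $C_J$ and $D_J$ on $H$, both vanishing at $0$. Their increments across $I_k$ are respectively $c_k$ and $c_k^p$ if $k\in J$, and zero otherwise. Set
$$V(J)=\int D_J\circ g\,d\nu-\int D_J\circ f\,d\mu.$$
The set function $V$ is additive, and $V(\{1,\dots,n\})=\mathrm{FG}_p^p(\mu,\nu)$.

Split $\{1,\dots,n\}$ into at most $M$ blocks $K$ of consecutive indices, each of size at most $S=\lceil2N/M\rceil$. To each block attach the pseudo-distance
$$d_K(z,z')=\Big(\sum_{k\in K}\int_{I_k}|\tau_t(z)-\tau_t(z')|^p\,dt\Big)^{1/p}.$$
By Lemma 1(b), $\sum_Kd_K^p\le\kappa^pd^p$. We now build one slice for each block.

Fix $K$. Among the $R=\lceil S^{1/q}\rceil$ classes given by Lemma 2, choose $J$ with $V(J)\ge V(K)/R$. Given $x\in P$ and $y\in Q$, let $I$ be the set of $k\in K$ with $I_k\subset(f(x),g(y))$. Lemma 1(a) gives $d_K(x,y)^p\ge\sum_{k\in I}c_k^p$. By Lemma 2,
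$$C_J(g(y))-C_J(f(x))\le6\,d_K(x,y).\tag{10}$$

Let $\Lambda=C_J(H)$. Following McShane's extension formula, define
$$\varphi_K(z)=\min\Big\{\max\Lambda,\ \inf_{x\in P}\big(C_J(f(x))+6\,d_K(x,z)\big)\Big\}.$$
This function is 6-Lipschitz for $d_K$ and takes values in $[\min\Lambda,\max\Lambda]$. It satisfies $\varphi_K\le C_J\circ f$ on $P$. By (10), it satisfies $\varphi_K\ge C_J\circ g$ on $Q$. In particular it vanishes on $\partial\Omega$.

We can write $D_J=\Theta\circ C_J$, where $\Theta$ is increasing on $\Lambda$ and $\Theta(0)=0$. Since $\sum c_k^p\le(\sum c_k)^p$, we have $\Theta(s)-\Theta(r)\le(s-r)_+^p$ on $\Lambda$.

Let $A(r)$ be the value of $\Theta$ at the smallest element of $\Lambda$ that is at least $r$. Let $B(s)$ be its value at the largest element of $\Lambda$ that is at most $s$. Then $A(0)=B(0)=0$ and $B(s)-A(r)\le|s-r|^p$. Moreover $A\circ\varphi_K\le D_J\circ f$ on $P$, and $B\circ\varphi_K\ge D_J\circ g$ on $Q$. By (2),
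$$\mathrm{FG}_p^p(\varphi_K\#\mu,\varphi_K\#\nu)\ge V(J)\ge V(K)/R.$$

The functions $\varphi_K/(6\kappa)$ form a slicing with at most $M$ slices. Summing over $K$ gives
$$\mathrm{FG}_p(\mu,\nu)\le6\kappa R^{1/p}\,\mathrm{MSFG}_{p,M}(\mu,\nu).$$
Finally, $R\le2(3N/M)^{1/q}$ and $pq\ge4$. The constant is therefore at most $24\cdot3^{1/4}<32$.

**Lower bound.** For $N\le2$, any two distinct PDs will do. For $N\ge3$, set
$$L=\lfloor N/3\rfloor\ge N/5,\qquad G=\lceil L^{1/p}\rceil\le L,\qquad n=2L+G\le3L.$$
Let $z_0,\dots,z_n$ be the successive lattice points of the U-shaped path
$$(0,L)\to(0,0)\to(G,0)\to(G,L).$$
Translate the path into the half-plane, at distance at least $G$ from the diagonal. Define
$$\mu=\sum_{i=0}^{n-1}\delta_{z_i},\qquad\nu=\sum_{i=1}^n\delta_{z_i}.$$

We claim that $|j-i|\le3\|z_i-z_j\|^p$ for all $i\ne j$. If the two points lie on opposite vertical arms, then $\|z_i-z_j\|^p\ge G^p\ge L$. Otherwise $|j-i|$ is their $\ell^1$ distance, and $\|z_i-z_j\|\ge1$. The claim follows in both cases.

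In a bijection from $\mu$ to $\nu$, the index increments add up to $n$, so the cost is at least $n/3$. A matching that uses the diagonal costs at least $G^p\ge L$. Hence $\mathrm{FG}_p^p(\mu,\nu)\ge2L/3$.

Now let $\varphi$ be one of the $M$ functions of a slicing. It is 1-Lipschitz. List in order, from $\varphi(z_0)$ to $\varphi(z_n)$, the distinct values $\varphi(z_i)$ that lie between these two numbers. Consecutive values in this list differ by at most $1$, since the path must cross each gap in a single step.

Moving one point from each listed value to the next turns $\varphi\#\mu$ into $\varphi\#\nu$. As the gaps are at most $1$, this costs at most $|\varphi(z_n)-\varphi(z_0)|$. Summing over the slices, Hölder's inequality and (3) give
$$\mathrm{MSFG}_{p,M}^p(\mu,\nu)\le M^{1/q}G\le2M^{1/q}L^{1/p}.$$
The ratio of the $p$-th powers is thus at least $\frac13(L/M)^{1/q}\ge\frac1{15}(N/M)^{1/q}$. ∎

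**Remark 1.** With $M=2N$, the blocks can be taken to be singletons, and both $6$ and $R$ can be replaced by $1$. So $2N$ slices already achieve the constant $\kappa$ of Theorem 1.

**Remark 2.** Theorem 3 also holds for $\mathrm W_p$. The upper bound transfers as in Corollary 1. The lower bound uses only bijections, and does not use the vanishing of the slices on the boundary. In particular, the observable Wasserstein distance has worst-case distortion of order $N^{(p-1)/p^2}$ on measures with $N$ atoms, and this order is attained in the plane.

### 4.2 The two distances are not equal

**Proposition 3.** *There are two PDs with three points each such that $\mathrm{MSFG}_2(\mu,\nu)<\mathrm{FG}_2(\mu,\nu)$.*

*Proof.* Use coordinates whose origin is far from the diagonal. Let $o=(0,0)$, $e=(2,0)$, $u=(3,2)$ and $v=(-3,2)$, and take
$$\mu=\delta_o+\delta_{-e}+\delta_v,\qquad\nu=\delta_u+\delta_e+\delta_o.$$
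The six bijections cost $42,44,46,46,52$ and $58$. The optimal one is $o\mapsto u$, $-e\mapsto e$, $v\mapsto o$.

To a slice $\varphi$, associate the four numbers
$$E=\varphi(e)-\varphi(o),\quad E'=\varphi(o)-\varphi(-e),\quad Y=\varphi(u)-\varphi(o),\quad Z=\varphi(o)-\varphi(v).$$
Let $c(E,E',Y,Z)$ be the least cost of a bijection between the projected triples. The function $c$ is continuous and 2-homogeneous, and it bounds $\mathrm{FG}_2^2(\varphi\#\mu,\varphi\#\nu)$ from above.

By homogeneity, a slicing gives a measure of mass at most $34$ on the unit sphere of $\mathbb R^4$, which satisfies (3) for all pairs of our five points. Suppose that $\mathrm{MSFG}_2^2(\mu,\nu)=42$. By weak compactness, one such measure $\lambda$ has $\int c\,d\lambda\ge42$. We work in $L^2(\lambda)$.

We have $c\le Y^2+(E+E')^2+Z^2$, and these three terms have integrals at most $13$, $16$ and $13$. All these inequalities must therefore be equalities. Since $\|E\|,\|E'\|\le2$, it follows that $E=E'$ and $\|E\|^2=4$.

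Condition (3) also gives $\|Y-E\|^2\le5$, $\|Z-E\|^2\le5$ and $\|Y+Z\|^2\le36$. Hence $\langle Y,E\rangle\ge6$, $\langle Z,E\rangle\ge6$ and $\langle Y,Z\rangle\le5$. Therefore
$$\langle Y-E,Z-E\rangle\le-3.$$

On the other hand, the matching $0\mapsto Y$, $-E\mapsto E$, $-Z\mapsto0$ is optimal $\lambda$-almost everywhere, and so it is monotone. This means that $E(Y-E)\ge0$, $E(Z-E)\ge0$ and $YZ\ge0$. Whether or not $E$ vanishes, these imply $(Y-E)(Z-E)\ge0$, which is a contradiction. ∎

## 5 Conclusion

Sorting along well-chosen one-dimensional slices recovers the Figalli–Gigli distance within a factor two, and recovers the lengths of curves exactly. This holds for all persistence measures on all domains, and for Wasserstein distances. The unbounded loss of the usual sliced distances is thus due to the choice of their slices. For $p>1$, a bounded loss requires a number of slices proportional to the number of points.

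Two questions remain open. The first is the best constant in Theorem 1. The value $\kappa$ is optimal in Theorem 2, and hence in Lemma 1, but for Theorem 1 with $p=2$ we only know that the best constant lies in $(1,2]$. The second is whether a nearly optimal slicing, such as that of Corollary 2, can be learned from data without first solving a transport problem.
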